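\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Rac}{\mathcal{R}^{\mathrm{ac}}}
\newcommand{\Att}{\mathtt{Att}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{The Shape of Acceptability Degrees and the Minimal Change Problem within the h-Categorizer Semantics}
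\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A weighted gradual semantics turns the initial weights of arguments into acceptability degrees, and so into a preference ordering. For the weighted h-categorizer semantics, weights which produce a given ordering can be written down analytically. Earlier work left open which functions of the weights the degrees can be, and how far the weights must move to change a conclusion. We study both questions for this semantics on finite frameworks. We let the weights of $d$ unattacked arguments vary, and expand sums of degrees of other arguments as power series in fixed M\"obius coordinates. Every real algebraic series whose constant term dominates the absolute sum of its other terms, at some radius above $1$, is realised exactly by a framework. Conversely, every realised function is algebraic and has this property at radius $1/(24(1+\ln d))$, and the order $1/\log d$ is optimal. When a single weight varies, we give a necessary and sufficient matrix test for exact observations to be explicable by hidden arguments. We also give a sharp, graph-independent lower bound on how far other arguments' weights must move to reverse a preference. Finally, we prove that deciding whether an ordering (with ties allowed) can be enforced within an $L^1$ or $L^\infty$ budget is complete for the existential theory of the reals, even on acyclic graphs.
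\end{abstract}

\section{Introduction}

Abstract argumentation represents a debate as a directed graph of arguments and attacks \cite{dung}. A \emph{weighted gradual semantics} takes such a graph, together with an initial weight for each argument, and returns a numerical \emph{acceptability degree} for each argument. One of the most widely studied is the h-categorizer \cite{besnard,pu,amgoud}. The \emph{inverse problem} \cite{inverse} asks for weights under which the degrees fall in a desired order. Oren, Yun, Libman, Baptista and Vesic \cite{source} solved it analytically, and their solution was extended to a larger family of semantics in \cite{libman}.

This paper takes up two questions with which \cite{source} ends. The first concerns the \emph{shape} of an acceptability degree as a function of the initial weights. Knowing the possible shapes tells us what the semantics can express, and which observed behaviour would refute it. Such realisability questions are well understood for extension-based semantics \cite{dunne}. For gradual semantics, the results we know of concern a single ranking \cite{skiba}, a single vector of degrees \cite{attacks}, or the set of degree vectors of a fixed graph \cite{libman,eliciting}. The second question is \emph{how far existing weights must move in order to change a conclusion}. The analytic solution gives a sufficient change, but no lower bound. Kampik et al.\ \cite{kampik} formalise a general version of this problem, settle some special cases, and otherwise use heuristic search.

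Our main contribution is a two-sided description of the functions which the h-categorizer computes from the weights of $d$ unattacked arguments (Theorem~\ref{th:main}). After a fixed change of variable, the relevant quantity is the sum of the absolute values of the Taylor terms. An algebraic function whose constant term dominates the others at some radius above $1$ is computed \emph{exactly} by a finite framework. Every computed function is algebraic and satisfies the same inequality at a radius of order $1/\log d$, and this order cannot be improved. The converse rests on a sparsity law which holds for graphs of any size, with or without cycles: the interactions of order $k$ among the $d$ weights have total normalised size at most $e^k(1+\ln d)^{k-1}$. The same results describe attacked arguments, provided their degrees rather than their weights are taken as the variables.

We then apply these ideas to inverse problems. When one weight varies, we characterise the observations which can be explained by hidden arguments (Theorem~\ref{th:pick}). We prove a sharp lower bound of the kind requested in \cite{source} (Theorem~\ref{th:lower}). We show that the orderings produced by acyclic frameworks, as functions of the weights of unattacked arguments, are exactly those defined by polynomials (Theorem~\ref{th:orderings}). Lastly, we prove that adding a budget to the inverse problem, for orderings which may contain ties, makes it $\exists\RR$-complete (Theorem~\ref{th:etr}).

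Our starting point is that the h-categorizer is built from sums and reciprocals, as is the impedance of a series-parallel circuit. That these operations preserve a complex half-plane is a classical tool in circuit theory \cite{foster,bott,cohen} and in the study of matchings \cite{heilmann}. Our one-variable results adapt that theory, in particular positive real interpolation \cite{youla}. For many variables we show that the half-plane property is not sufficient. There we combine a feedback construction with a device of Artin and Mazur \cite{artin}, and use Burkholder's martingale inequality \cite{burkholder} for the converse.

Section~\ref{sec:background} fixes definitions, and Section~\ref{sec:shape} proves the main theorem. Section~\ref{sec:hidden} treats a single varying weight and hidden arguments. Section~\ref{sec:change} deals with minimal change, and Section~\ref{sec:conclusion} lists what remains open.

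\section{Background}\label{sec:background}

We first recall the semantics, and then name the functions we wish to describe.

\begin{definition}[WAF]
A weighted argumentation framework (WAF) $\langle\A,\D,w\rangle$ consists of a finite set of arguments $\A$, attacks $\D\subseteq\A\times\A$, and initial weights $w\colon\A\to[0,1]$. We write $\Att(b)=\{c\mid(c,b)\in\D\}$.
\end{definition}

\begin{definition}[Weighted h-categorizer]
The acceptability degrees $(x_b)_{b\in\A}$ of a WAF are the unique non-negative solution of
\begin{equation}\label{eq:hc}
w(b)=x_b\Big(1+\sum_{c\in\Att(b)}x_c\Big)\qquad(b\in\A).
\end{equation}
We write $b\trianglerighteq c$, $b\triangleright c$ and $b\simeq c$ when $x_b\ge x_c$, $x_b>x_c$ and $x_b=x_c$ respectively.
\end{definition}

Existence and uniqueness are proved in \cite{pu,amgoud,source}. It is also shown there that the degrees are the limits of the \emph{iterates} $x_b^{(0)}=w(b)$ and $x_b^{(n+1)}=w(b)/(1+\sum_{c\in\Att(b)}x_c^{(n)})$. Read as a formula for $w$, Equation~\eqref{eq:hc} is the analytic solution of \cite{source}. No other semantics is considered below.

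\begin{definition}[Response]
A \emph{framework with $d$ inputs} is a WAF with distinguished unattacked arguments $a_1,\dots,a_d$, whose weights $t=(t_1,\dots,t_d)$ range over the cube $[0,1]^d$. The other arguments are \emph{internal} and have fixed weights. A \emph{response} is a function $g(t)=\sum_{b\in B}x_b(t)$, where $B$ is a set of internal arguments. We denote by $\R_d$ the set of responses of all frameworks with $d$ inputs, and by $\Rac_d$ the set of responses of the acyclic ones.
\end{definition}

The degree of an internal argument is a response. Conversely, any response $g$ yields an argument of degree $1/(1+g)$, namely a new argument of weight $1$ attacked by $B$. Internal arguments of weight $0$ have no effect, and we delete them when convenient.

Responses also describe what happens when the varying arguments are attacked. Let $a_1,\dots,a_d$ be arbitrary arguments of a WAF. Deleting the attacks on them gives a framework with $d$ inputs. For each $b$, let $g_b$ be the response formed from the internal attackers which $b$ had in the original graph. Now give the $a_j$ any weights in the original WAF, and let $t_j$ be their resulting \emph{degrees}. By uniqueness, the internal arguments have degrees $x_c(t)$, so
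\begin{equation}\label{eq:cut}
w(b)=x_b\Big(1+\sum_{a_j\in\Att(b)}t_j+g_b(t)\Big)\qquad(b\in\A).
\end{equation}

\begin{example}
Table~\ref{tab:ex} describes a framework with one input $a_1$ of weight $t$, and four internal arguments of weight $1$. All four degrees are algebraic, and none has a singularity in the complex half-plane $\re t>-1$.
\end{example}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|c|c|c|c|c|}
\hline
 & $b_1$ & $b_2$ & $b_3$ & $b_4$\\ \hline
Attackers & $a_1$ & $b_1$ & $a_1,b_1$ & $a_1,b_4$\\ \hline
Degree & $\frac1{1+t}$ & $\frac{1+t}{2+t}$ & $\frac{1+t}{(1+t)^2+1}$ & $\frac{\sqrt{(1+t)^2+4}-(1+t)}{2}$\\ \hline
\end{tabular}
\caption{Four responses to a single input}\label{tab:ex}
\end{table}

\section{The Shape of Acceptability Degrees}\label{sec:shape}

We use the coordinates
\[
\zeta_j=\frac{1-t_j}{3+t_j},\qquad\text{so that}\qquad 1+t_j=2\,\frac{1-\zeta_j}{1+\zeta_j}.
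\]
The origin corresponds to $t=\one=(1,\dots,1)$, and the disc $|\zeta_j|<1$ to the half-plane $\re t_j>-1$. For a real power series $g=\sum_\alpha g_\alpha\zeta^\alpha$, with constant term $g_0$, put
\[
\|g\|_r=\sum_\alpha|g_\alpha|\,r^{|\alpha|}.
\]
This norm satisfies $\|fg\|_r\le\|f\|_r\|g\|_r$. We call $g$ \emph{algebraic} if it is a root of a non-zero polynomial with coefficients in $\RR[\zeta]$. We can now state the main theorem.

\begin{theorem}\label{th:main}
Let $d\ge1$.
\begin{enumerate}[label=(\alph*)]
\item If $g$ is an algebraic real power series and $\|g-g_0\|_r\le g_0$ for some $r>1$, then $g\in\R_d$. If moreover $g$ is a polynomial in $\zeta$, then $g\in\Rac_d$.
\item Every $g\in\R_d$ is algebraic, is analytic on the cube, and satisfies $\|g-g_0\|_r\le g_0$ for $r=\frac1{24(1+\ln d)}$.
\item Part (a) fails for each radius $r<1$. For $d\ge4$, part (b) fails for each radius $r\ge25/\lfloor\log_4d\rfloor$.
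\end{enumerate}
\end{theorem}

Inequalities like the one in (b) go back to Bohr. For the class of all bounded holomorphic functions on a polydisc, the corresponding radius is much smaller, of order $\sqrt{(\log d)/d}$ \cite{defant}. We begin with the qualitative part of (b).

\begin{lemma}\label{L:holo}
Let $T=\{t\in\CC^d: 1+\sum_{j\in J}\re t_j>0\text{ for all }J\subseteq\{1,\dots,d\}\}$. Every non-zero $g\in\R_d$ is algebraic, and extends to a holomorphic function on $T$ with positive real part. The corresponding sums of iterates converge to $g$ locally uniformly on $T$.
\end{lemma}

\begin{proof}
The set $T$ is an open convex neighbourhood of the cube. By induction, the iterates of internal arguments are holomorphic on $T$, have positive real part, and have modulus at most $1/\min_J(1+\sum_{j\in J}\re t_j)$. They converge on the cube, so by Montel's theorem and the identity theorem they converge locally uniformly on $T$. The real part of $g$ is non-negative on $T$ and positive on the cube, and hence positive on $T$ by the minimum principle. Finally, \eqref{eq:hc} and the Tarski--Seidenberg theorem show that $g$ is semialgebraic on the cube, so it satisfies a non-zero polynomial equation \cite{bcr}.
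\end{proof}

\subsection{Building Frameworks}

\begin{lemma}\label{L:cone}
Each of $\R_d$ and $\Rac_d$ is a convex cone containing the constant $1$. If it contains $g$, and $c>0$, then it contains $1/(c+g)$ and $1/(c(1+t_j)+g)$.
\end{lemma}

\begin{proof}
To add responses, take the disjoint union of their frameworks and identify the inputs. To obtain $\lambda x_b$, add $N\ge\lambda$ arguments of weight $\lambda w(b)/N$ with the same attackers as $b$. A new argument of weight $1$ attacked by $B$, or by $B$ and $a_j$, has degree $1/(1+g)$ or $1/(1+t_j+g)$. Scaling gives general $c$, and $B=\emptyset$ gives the constants.
\end{proof}

These operations include neither subtraction nor multiplication, so we encode signed quantities in pairs. Let $\G$ be a finite set of non-negative functions on the cube. Write $\langle\G\rangle$ for the smallest convex cone which contains $\G\cup\Rac_d$ and is closed under $g\mapsto1/(1+g)$. Write $\G^+$ for the set of non-negative linear combinations of functions $1/(1+g)$ with $g\in\langle\G\rangle$. Note that $\emptyset^+\subseteq\langle\emptyset\rangle=\Rac_d$.

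\begin{definition}[Signal]
For $f\colon[0,1]^d\to(-1,1)$ put $\widehat f=(1+f)/(1-f)$. Relative to $\G$, we call $f$ a \emph{signal} if $\widehat f$ and $1/\widehat f$ lie in $\langle\G\rangle$. It is a \emph{strong signal} if $\widehat f-\delta$ and $1/\widehat f-\delta$ lie in $\langle\G\rangle$ for some $\delta>0$.
\end{definition}

\begin{lemma}\label{L:signals}
Relative to any $\G$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item For $r>1$, the function $\zeta_j/r$ is a strong signal.
\item The product of a signal and a strong signal is a signal.
\item If $f=c_0+\sum_{i=1}^nc_if_i$, where the $f_i$ are signals and $\sum_{i=0}^n|c_i|\le1$, then $1\pm f\in\G^+$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $z=\widehat{\zeta_j}=2/(1+t_j)$ and $\kappa=(r-1)/(r+1)$. Then $\widehat{\zeta_j/r}$ and its reciprocal are
\[
\frac{z+\kappa}{\kappa z+1}=\kappa+\frac{1-\kappa^2}{\kappa+1/z}
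\qquad\text{and}\qquad
\frac{\kappa z+1}{z+\kappa}=\kappa+\frac{1-\kappa^2}{\kappa+z}.
\]
In each case the last term lies in $\Rac_d$ by Lemma~\ref{L:cone}.

(ii) Let $f_1$ be a signal, $f_2$ a strong signal, and $z_i=\widehat{f_i}$. Then
\[
\widehat{f_1f_2}=\frac{1+z_1z_2}{z_1+z_2}=\frac1{z_1+z_2}+\frac1{1/z_1+1/z_2}.
\]
Both denominators on the right have the form $\delta+g$ with $g\in\langle\G\rangle$, so $\widehat{f_1f_2}\in\langle\G\rangle$. Replacing $f_1$ by the signal $-f_1$ gives the reciprocal.

(iii) We have $1+f_i=2/(1+1/\widehat{f_i})$ and $1-f_i=2/(1+\widehat{f_i})$. Both $1+f$ and $1-f$ are non-negative combinations of these functions and of $1=1/(1+0)$.
\end{proof}

This proves Theorem~\ref{th:main}(a) for polynomials. Indeed, take $\G=\emptyset$. Every non-constant monomial in the $\zeta_j/r$ is then a signal, so (iii) applies to $(g-g_0)/g_0$. (If $g_0=0$ then $g=0$.)

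Other algebraic functions require cycles. The next lemma says that a family of functions which can be manufactured from itself consists of responses.

\begin{lemma}\label{L:feedback}
If $\G\subseteq\G^+$, then $\G\subseteq\R_d$.
\end{lemma}

\begin{proof}
For each member of $\G$, fix a finite expression witnessing that it lies in $\G^+$. Let $\Lambda$ be the finite set of functions computed by subexpressions of the form $1/(1+g)$. Every member of $\G$ is a non-negative combination of members of $\Lambda$. Substituting these combinations, we can write each $x\in\Lambda$ as
\[
x=\frac1{1+g_x+\sum_{y\in\Lambda}c_{xy}\,y},\qquad g_x\in\Rac_d,\quad c_{xy}\ge0.
\]
Choose a positive integer $N\ge\max c_{xy}$. Start from a framework containing, for each $x$, a set $B_x$ with response $g_x$. We add arguments, each having a \emph{type} in $\Lambda$. For each $x$, add one argument of type $x$ and weight $1$. For each pair $(x,y)$, add a set $B_{xy}$ of $N$ arguments of type $y$ and weight $c_{xy}/N$. Every argument of type $x$ is attacked by exactly $B_x\cup\bigcup_yB_{xy}$.

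Assign the value $\omega\,x(t)$ to each argument of type $x$ and weight $\omega$. This solves \eqref{eq:hc}, so by uniqueness these values are the degrees. Hence $\Lambda\subseteq\R_d$, and so $\G\subseteq\R_d$.
\end{proof}

To use this, we need polynomial fixed-point equations with small coefficients. The first step of the following proof is a complex form of the normalisation argument of Artin and Mazur \cite{artin}.

\begin{lemma}\label{L:newton}
Let $f$ be an algebraic real power series with $\|f\|_R<\infty$. Let $1<r<R$ and $\epsilon_0>0$. Then there are $\epsilon\in(0,\epsilon_0)$, a truncation $\tilde f$ of $f$, functions $\eta_1,\dots,\eta_m\colon[0,1]^d\to[-\frac12,\frac12]$, and real polynomials $\Psi_i(\zeta,Y_1,\dots,Y_m)$ such that
\[
f=\tilde f+\epsilon\eta_1,\qquad \eta_i=\Psi_i(\zeta,\eta)\quad(1\le i\le m).
\]
Moreover, when $\Psi_i$ is written in the variables $\zeta_j/r$ and $Y_l/4$, the absolute values of its coefficients sum to at most $\frac12$.
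\end{lemma}

\begin{proof}
The function $f$ is holomorphic on the open polydisc $\Delta$ of radius $R$. The domain $\RR[\zeta,f]$ has dimension $d$, and its integral closure in its field of fractions is finitely generated. Write this closure as $\RR[\zeta,y_1,\dots,y_m]$ with $y_1=f$. Each $y_i$ is meromorphic on $\Delta$ and satisfies a monic equation with holomorphic coefficients, so it is holomorphic on $\Delta$. It is real at real points.

Let $P$ be a column of real polynomials in $(\zeta,Y)$ which generates the ideal of relations among $\zeta$ and $y$. Splitting a complex relation into real and imaginary parts shows that $P$ also generates the complex relations. Thus $\CC[\zeta,Y]/(P)\cong\RR[\zeta,y]\otimes_\RR\CC$ is a domain of dimension $d$. It is normal, since normality survives separable field extensions.

By Zariski's theorem, the completed local ring of a normal variety at any point is a domain \cite[Ch.~VIII, \S13]{zariski}. Hence, in the ring of formal power series at a point of the graph of $y$, the entries of $P$ generate a prime ideal of dimension $d$. This ideal lies inside the prime ideal generated by the $Y_i-y_i(\zeta)$, which has the same dimension. The two ideals are therefore equal. Writing each $Y_i-y_i(\zeta)$ in terms of $P$ and differentiating in $Y$, we find that the matrix
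\[
J(\zeta)=\frac{\partial P}{\partial Y}(\zeta,y(\zeta))
\]
has rank $m$ at every point of $\Delta$.

The maximal minors of $J$ thus have no common zero in $\Delta$. By Cartan's Theorem~B, they generate the unit ideal in the ring of holomorphic functions on $\Delta$ \cite{gunning}. Combining the corresponding adjugate matrices gives a holomorphic matrix $Q$ with $QJ=I$. Since $J$ has real Taylor coefficients, we may replace those of $Q$ by their real parts. All entries of $y$ and $Q$ have finite norm $\|\cdot\|_r$.

Give a polynomial $\sum_\beta c_\beta(\zeta)Y^\beta$ the norm $\sum_\beta\|c_\beta\|_r4^{|\beta|}$. In this norm $P(\zeta,y+\epsilon Y)=\epsilon JY+O(\epsilon^2)$, so the entries of
\[
Y-\epsilon^{-1}Q\,P(\zeta,y+\epsilon Y)
\]
have norm $O(\epsilon)$. Fix $\epsilon<\epsilon_0$ for which these norms are at most $\frac14$. The displayed expression depends continuously on $y$ and $Q$. Hence, for sufficiently long truncations $\tilde y$ and $\tilde Q$, the entries of
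\[
\Psi=Y-\epsilon^{-1}\tilde Q\,P(\zeta,\tilde y+\epsilon Y)
\]
have norm at most $\frac12$, and $\eta=(y-\tilde y)/\epsilon$ satisfies $\|\eta_i\|_r\le\frac12$. Finally, $P(\zeta,\tilde y+\epsilon\eta)=0$ gives $\Psi(\zeta,\eta)=\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
Suppose that $g_0>0$, and that $f=g-g_0$ satisfies $\|f\|_R\le g_0$ with $R>1$. Choose $1<r<R$, so that $\|f\|_r<g_0$. Apply Lemma~\ref{L:newton} with $\epsilon_0=g_0-\|f\|_r$, and put
\[
\theta_i^+=\frac{\eta_i}{1+\eta_i/4},\qquad\theta_i^-=\frac{\eta_i}{1-\eta_i/4}.
\]
These have modulus less than $1$. Let $\G$ consist of the functions $1\pm\eta_i$, $1\pm\theta_i^+$ and $1\pm\theta_i^-$ for $1\le i\le m$. Direct calculation gives
\[
\widehat{\eta_i/4}=1+\frac{\theta_i^-}2,\qquad
\frac1{\widehat{\eta_i/4}}=1-\frac{\theta_i^+}2,\qquad
\widehat{\theta_i^+/4}=1+\frac{\eta_i}2,\qquad
\frac1{\widehat{\theta_i^-/4}}=1-\frac{\eta_i}2 .
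\]
Each right-hand side is $\frac12$ plus half a member of $\G$, so it and its reciprocal lie in $\langle\G\rangle$. Relative to $\G$, therefore, $\eta_i/4$ is a strong signal and $\theta_i^\pm/4$ are signals. We also have
\[
\eta_i=\Psi_i(\zeta,\eta),\qquad\theta_i^\pm=\Psi_i(\zeta,\eta)\,(1\mp\theta_i^\pm/4).
\]
Expand the right-hand sides into monomials in the strong signals $\zeta_j/r$ and $\eta_l/4$, with at most one further factor $\theta_i^\pm/4$. Each non-constant monomial is a signal by Lemma~\ref{L:signals}(ii), and the absolute values of the coefficients sum to at most $1$. Lemma~\ref{L:signals}(iii) gives $\G\subseteq\G^+$, and so $1+\eta_1\in\R_d$ by Lemma~\ref{L:feedback}. To finish, write
\[
g=(g_0-\epsilon+\tilde f)+\epsilon(1+\eta_1).
\]
The first summand is a response by the polynomial case, since $\|\tilde f\|_r\le\|f\|_r<g_0-\epsilon$.
\end{proof}

\subsection{Bounding Interactions}

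The Taylor coefficients of order $k$ measure how groups of $k$ weights interact. The next theorem shows that they are sparse, at every positive base point.

\begin{theorem}\label{th:sparse}
Let $g\in\R_d$ be non-zero and let $s\in(0,1]^d$. Expand $f=\frac{g-g(s)}{g+g(s)}$ as $\sum_\alpha f_\alpha\xi^\alpha$, where $\xi_j=\frac{t_j-s_j}{t_j+s_j}$. Then for all $k\ge1$ and $1<p\le2$,
\[
\Big(\sum_{|\alpha|=k}|f_\alpha|^p\Big)^{1/p}\le\frac1{(p-1)^{k-1}},
\qquad\text{and consequently}\qquad
\sum_{|\alpha|=k}|f_\alpha|\le e^k(1+\ln d)^{k-1}.
\]
\end{theorem}

Let $\Omega$ be a finite probability space with a sequence of successively finer partitions, starting from the trivial one. Let $\E=\E_0,\E_1,\dots,\E_N$ be the associated conditional expectations. A \emph{martingale transform} is an operator $S=\sum_{n=1}^N\varepsilon_n(\E_n-\E_{n-1})$, where $\varepsilon_n\colon\Omega\to\{-1,1\}$ is constant on the blocks of partition $n-1$. Burkholder's inequality \cite{burkholder} states that for every real random variable $X$,
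\begin{equation}\label{eq:burk}
(\E|SX|^p)^{1/p}\le\frac1{p-1}\,(\E|X|^p)^{1/p}\qquad(1<p\le2).
\end{equation}

The following representation is modelled on resolvent formulae for the conductivity of composites \cite{golden}, and on the correspondence between laminates and martingales \cite{boros}. Let $\mathcal M$ be the smallest set of functions which contains $1$ and each $t_j/s_j$, and is closed under convex combinations and reciprocals. All its members equal $1$ at $s$.

\begin{lemma}\label{L:mart}
For each $h\in\mathcal M$ there are a finite probability space $\Omega$, a martingale transform $S$, and maps $Z\colon\Omega\to\{0,\pm\xi_1,\dots,\pm\xi_d\}$ and $U\colon\Omega\to\RR[[\xi]]$ such that
\[
U=1+S(ZU),\qquad\frac{h-1}{h+1}=\E[ZU].
\]
Here $S$ and $\E$ act on each coefficient separately.
\end{lemma}

\begin{proof}
We use induction on the construction of $h$. For $h=1$ or $h=t_j/s_j$, take a single point, $S=0$, $U=1$, and $Z=0$ or $Z=\xi_j$. To pass from $h$ to $1/h$, change the signs of both $Z$ and $S$.

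Now let $h=\sum_ip_ih_i$ with $p_i>0$ and $\sum_ip_i=1$. Put $f=(h-1)/(h+1)$, and define $f_i$ likewise. Since $1/(1-f)=(h+1)/2$, the series $\lambda_i=(1-f)/(1-f_i)$ satisfy
\[
\sum_ip_i\lambda_i=1,\qquad\lambda_i=1+\lambda_if_i-f,\qquad\text{and hence}\qquad\sum_ip_i\lambda_if_i=f.
\]
Let $\Omega$ be the disjoint union of the spaces $\Omega_i$ for the $h_i$, with $\Omega_i$ given mass $p_i$. Partition it first into the $\Omega_i$, and then follow their own partitions. Put $S=(\E_1-\E_0)+\bigoplus_iS_i$. On $\Omega_i$ put $Z=Z_i$ and $U=\lambda_iU_i$. Then $\E[ZU]=\sum_ip_i\lambda_if_i=f$, and on $\Omega_i$ we have
\[
1+S(ZU)=1+(\lambda_if_i-f)+\lambda_i(U_i-1)=\lambda_iU_i.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sparse}]
For internal $b$, the function $x_b^{(n+1)}/x_b^{(n+1)}(s)$ is the reciprocal of a convex combination of $1$, some $t_j/s_j$, and some $x_c^{(n)}/x_c^{(n)}(s)$. By induction it lies in $\mathcal M$. Lemma~\ref{L:holo} then shows that $g/g(s)$ is a locally uniform limit of members of $\mathcal M$. Taylor coefficients converge under such limits, so we may assume that $f=\E[ZU]$ as in Lemma~\ref{L:mart}.

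Comparing degrees in $U=1+S(ZU)$ shows that the part of $f$ of degree $k$ is $\E[Z(SZ)^{k-1}1]$. Give a random polynomial $X=\sum_\alpha X_\alpha\xi^\alpha$ the norm $(\sum_\alpha\E|X_\alpha|^p)^{1/p}$. At each point of $\Omega$, multiplication by $Z$ either shifts the coefficients, up to sign, or annihilates them. It therefore does not increase the norm. Nor does $\E$, by Jensen's inequality. By \eqref{eq:burk}, each application of $S$ multiplies the norm by at most $1/(p-1)$. This proves the first bound.

For the second, put $L=1+\ln d$ and $p=1+1/L$. There are at most $d^k$ monomials of degree $k$, so H\"older's inequality gives $\sum_{|\alpha|=k}|f_\alpha|\le d^{k/(L+1)}L^{k-1}\le e^kL^{k-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
By Lemma~\ref{L:holo}, only the inequality remains, and we may assume $g\neq0$. Take $s=\one$, $L=1+\ln d$ and $r=1/(24L)$. Then $\xi_j=-2\zeta_j/(1-\zeta_j)$, so
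\[
\|\xi_j\|_r=\frac{2r}{1-r}\le\frac2{23L}\le\frac1{4eL}.
\]
Theorem~\ref{th:sparse} gives $\|f\|_r\le\sum_{k\ge1}4^{-k}=\frac13$. Since $g-g_0=2g_0f/(1-f)$, we obtain $\|g-g_0\|_r\le g_0$.
\end{proof}

\subsection{Optimality}

\begin{proof}[Proof of Theorem~\ref{th:main}(c)]
For $r<1$, the function $g=1+\zeta_1/r$ has $\|g-1\|_r=1$. It is negative when $-1<\zeta_1<-r$ and the other $\zeta_j$ vanish. Such points lie in $T$, so $g\notin\R_d$ by Lemma~\ref{L:holo}.

Now suppose that (b) holds with radius $r$, and let $n=\lfloor\log_4d\rfloor\ge1$. The functions of \emph{level} $0$ are the responses $1+\zeta_j=4/(3+t_j)$. A function of level $i+1\le n$ is the reciprocal of the mean of four functions of level $i$ in disjoint sets of variables. If each reciprocal $1/h$ in this construction is replaced by $(1+\epsilon)/(\epsilon+h)$, we obtain responses with constant term $1$. Their Taylor coefficients converge as $\epsilon\to0$, so every function $h$ of level $i\le n$ has $\|h-1\|_r\le1$. By symmetry, $\gamma_i=\|h-1\|_{r/5}$ depends only on $i$. We have $\gamma_i\le\frac15$ and $\gamma_0=r/5$.

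Write a function of level $i+1$ as $1/(1+G)$, where $G=\frac14(F_1+\dots+F_4)$ and each $1+F_l$ has level $i$. Then
\[
\frac1{1+G}-1=-G+\frac1{16}\sum_{l\ne l'}F_lF_{l'}+\frac1{16}\sum_lF_l^2-\frac{G^3}{1+G}.
\]
The $F_l$ have disjoint variables and no constant term. Hence, at radius $r/5$, the first two terms have norms exactly $\gamma_i$ and $\frac34\gamma_i^2$, and they share no monomial. The last two terms have norms at most $\frac14\gamma_i^2$ and $\gamma_i^3/(1-\gamma_i)\le\frac14\gamma_i^2$. It follows that $\gamma_{i+1}\ge\gamma_i+\frac14\gamma_i^2$, and so
\[
\frac1{\gamma_{i+1}}\le\frac1{\gamma_i}-\frac1{4+\gamma_i}\le\frac1{\gamma_i}-\frac15 .
\]
Therefore $0<1/\gamma_n\le5/r-n/5$, which gives $r<25/n$.
\end{proof}

\begin{example}\label{ex:hadamard}
Let $d=2n$ with $n$ a power of $2$, and let $H$ be an orthogonal $n\times n$ matrix with entries $\pm n^{-1/2}$. The polynomial
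\[
g=1+\frac1{2n}\sum_{i,j=1}^nH_{ij}\,\zeta_i\zeta_{n+j}
\]
has real part at least $\frac12$ on the closed unit polydisc, and so on $T$. However, $\|g-1\|_r=\frac12\sqrt n\,r^2$, which violates Theorem~\ref{th:main}(b) for large $n$. With many inputs, therefore, even a polynomial with strictly positive real part need not be a response.
\end{example}

\section{The Inverse Problem with Hidden Arguments}\label{sec:hidden}

When only one weight varies, the phenomenon of Example~\ref{ex:hadamard} disappears. The following is an analogue of the classical synthesis theorems for rational impedances \cite{foster,bott}.

\begin{cor}\label{C:one}
Let $d=1$.
\begin{enumerate}[label=(\roman*)]
\item An algebraic real power series which is holomorphic near the closed disc $|\zeta|\le1$, and has positive real part on it, is a response.
\item A real function on $[0,1]$ is a uniform limit of responses if and only if it extends holomorphically to $\re t>-1$ with non-negative real part.
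\end{enumerate}
\end{cor}

\begin{proof}
(i) Choose $R>1$ and $\delta>0$ such that $g$ is holomorphic with $\re g\ge\delta$ near $|\zeta|\le R$. Put $z=\widehat{\zeta/R}$. Pairing conjugate points in the Schwarz integral formula gives
\[
g-\delta=\frac1\pi\int_0^\pi\frac{\re g(Re^{i\phi})-\delta}{\sin^2(\phi/2)\,z+\cos^2(\phi/2)/z}\,d\phi .
\]
Since $\zeta/R$ is a strong signal relative to $\emptyset$, every Riemann sum $q$ of this integral lies in $\Rac_1$. These sums converge locally uniformly on $|\zeta|<R$, and hence in $\|\cdot\|_r$ for $1<r<R$. Once $\|g-\delta-q\|_r\le\delta/2$, Theorem~\ref{th:main}(a) shows that $g-q$ is a response, and then so is $g$.

(ii) Necessity follows from Lemma~\ref{L:holo} and Montel's theorem. For sufficiency, apply (i) to long truncations of $g(\rho\zeta)+\epsilon$, and let $\rho\uparrow1$ and $\epsilon\downarrow0$.
\end{proof}

Suppose now that we observe only part of a reasoner's framework. We know a set $V$ of \emph{visible} arguments and the attacks among them, and we run $m$ experiments. Experiment $k$ uses weights $w^k\colon V\to(0,1]$ and records degrees $x^k\in(0,1]^V$. The weights differ between experiments only at one argument $a\in V$.

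\begin{definition}[Explanation]
An \emph{explanation} adds finitely many \emph{hidden} arguments with fixed weights, together with attacks which each involve at least one hidden argument, so that the visible arguments have degrees $x^k$ in every experiment $k$.
\end{definition}

For $b\in V$, the attack which the visible graph fails to account for in \eqref{eq:hc} is the vector $v_b\in\RR^m$ with entries
\[
v_{b,k}=\frac{w^k(b)}{x^k_b}-1-\sum_{c\in\Att(b)\cap V}x_c^k .
\]
Put $u_k=1+x_a^k$. For $y\in\RR^m$, let $\PP(y)$ be the \emph{Pick matrix} with entries $(y_j+y_k)/(u_j+u_k)$. The linear algebra in the next proof is that of positive real interpolation \cite{youla}.

\begin{theorem}\label{th:pick}
For experiments in which a single weight varies, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item An explanation exists.
\item For each $b\in V$, the matrix $\PP(v_b)$ is positive semidefinite and $v_b$ lies in its column space.
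\item For each $b\in V$ there are $c_i,\lambda_i\ge0$ such that $v_{b,k}=\sum_{i=1}^mc_iu_k/(u_k^2+\lambda_i)$ for all $k$.
\end{enumerate}
In particular, for rational data the existence of an explanation can be decided in polynomial time.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Treat $a$ as the only input, as in \eqref{eq:cut}. For an internal argument $h$ of positive weight, let $y_h\in\RR^m$ list its degrees in the experiments.

We have $\PP(u)=\one\one^T$ and $c^T\PP(\one)c=2\int_0^\infty(\sum_kc_ke^{-u_ks})^2ds$. Both matrices are thus positive semidefinite, and in both cases the quadratic form vanishes only if $\one^Tc=0$. The map $\PP$ is linear, and for positive $y$ we have
\[
\PP(y)=\diag(y)\,\PP(1/y)\,\diag(y),
\]
where the reciprocal is taken entrywise. By induction on the iterates, and then passing to the limit, every $\PP(y_h)$ is positive semidefinite.

By \eqref{eq:hc}, the vector $w(h)/y_h$ is the sum of some $y^0\in\{\one,u\}$ and of vectors $y_{h'}$. Therefore
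\[
w(h)\,c^T\PP(y_h)c\ge(\diag(y_h)c)^T\,\PP(y^0)\,(\diag(y_h)c),
\]
and so $c^T\PP(y_h)c=0$ forces $y_h^Tc=0$. Now $v_b$ is the sum of the $y_h$ over the hidden attackers of $b$. Hence $\PP(v_b)$ is positive semidefinite, and $v_b$ is orthogonal to its kernel.

(ii)$\Rightarrow$(iii). Write $v=v_b$. Let $\PP(v)$ be the Gram matrix of vectors $z_1,\dots,z_m$ which span a Euclidean space. The column space condition provides a vector $\beta$ in this space with $v_k=\langle\beta,z_k\rangle$. The vectors $z'_k=\beta-u_kz_k$ satisfy
\[
\langle z'_j,z_k\rangle+\langle z_j,z'_k\rangle=v_j+v_k-(u_j+u_k)\PP(v)_{jk}=0 .
\]
In particular, if $\sum_kc_kz_k=0$, then $\sum_kc_kz'_k$ is orthogonal to every $z_j$ and so vanishes. Thus $Kz_k=z_k'$ defines a skew-symmetric linear map, and $z_k=(u_kI+K)^{-1}\beta$. Taking the symmetric part of this inverse gives
\[
v_k=u_k\,\langle\beta,(u_k^2I+K^TK)^{-1}\beta\rangle .
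\]
Diagonalising $K^TK$ yields (iii).

(iii)$\Rightarrow$(i). With $u=1+t$, the function $\sum_ic_i/(u+\lambda_i/u)$ lies in $\Rac_1$ by Lemma~\ref{L:cone}. For each $b$, attach the corresponding framework to $a$, and let the arguments forming the response attack $b$. The observed degrees, together with the degrees of these frameworks at $t=x_a^k$, solve \eqref{eq:hc}. By uniqueness, this is an explanation.
\end{proof}

\begin{example}
Let $V=\{a,b\}$, with no visible attacks and $w(b)=1$. Suppose that $a$ has weight and degree $0.2$, $0.6$ and $1$ in three experiments, and that $b$ has degrees $0.5$, $0.5$ and $x$. Then $v_a=0$, the leading $2\times2$ block of $\PP(v_b)$ is positive definite, and $\det\PP(v_b)$ has the sign of $36^{-2}-(1-2x)^2$. Thus $x=0.51$ has an explanation, while $x=0.52$ has none, however many hidden arguments and cycles are allowed.
\end{example}

Explanations are far from unique, but they all make nearly the same predictions.

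\begin{cor}
Suppose that the $m$ observed degrees of $a$ are distinct, and take any two explanations. If the weight of $a$ is reset in each so that $a$ has the same degree in both, then the two degrees of any other visible argument differ by at most $3^{-m}$.
\end{cor}

\begin{proof}
By \eqref{eq:cut}, the two degrees of $b$ are $w(b)/(1+\chi t+g_i(t))$ for $i=1,2$. Here $\chi\in\{0,1\}$ records whether $a$ attacks $b$, and the responses $g_1,g_2$ agree at the observed points. The degrees differ by at most $|F|$, where $F=1/(1+g_1)-1/(1+g_2)$. As a function of $u=1+t$, each term of $F$ maps the half-plane $\re u>0$ into the disc $|z-\frac12|\le\frac12$, so $|F|\le1$ there. Since $F$ vanishes at each $u_k$, the Schwarz lemma gives $|F|\le\prod_k|u-u_k|/(u+u_k)\le3^{-m}$ for $u\in[1,2]$.
\end{proof}

\section{Computing Minimal Changes to Initial Weights}\label{sec:change}

We now ask how far given weights must move before a desired ordering holds.

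\subsection{A Lower Bound}

For two weightings of the same graph, put
\[
\dist(w,w')=\sum_{a\in\A}\Big|\ln\frac{1+w'(a)}{1+w(a)}\Big|\le\sum_{a\in\A}|w'(a)-w(a)| .
\]

\begin{theorem}\label{th:lower}
Let $w$ and $w'$ be weightings of an arbitrary graph, with degrees $x$ and $x'$. For every $b$ with $w(b),w'(b)>0$,
\[
\Big|\ln\frac{x'_b/w'(b)}{x_b/w(b)}\Big|\le\dist(w,w').
\]
In particular, suppose that $x_b>x_c>0$ and $x'_c\ge x'_b$, and that the weights of $b$ and $c$ are unchanged. Then $\dist(w,w')\ge\frac12\ln(x_b/x_c)$, and the constant $\frac12$ is best possible.
\end{theorem}

\begin{proof}
Put $\pi_b=1+\sum_{h\in\Att(b)}x_h$, and define $\pi'_b$ likewise. We show that $|\ln(\pi'_b/\pi_b)|\le\dist(w,w')$ for every $b$. By the triangle inequality, we may assume that only one argument $a$ changes its weight. By symmetry, we may assume that its two degrees satisfy $t\le t'$.

Let $F$ be holomorphic with positive real part on $\re t>-1$, and real on $[0,1]$. The Schwarz--Pick lemma gives
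\begin{equation}\label{eq:sp}
\Big|\ln\frac{F(t')}{F(t)}\Big|\le\ln\frac{1+t'}{1+t}.
\end{equation}
By Lemma~\ref{L:holo}, this applies to the bracket in \eqref{eq:cut}, which is $\pi_b$. It therefore suffices to show that $(1+w(a))/(1+t)$ is non-decreasing in $t$. Let $\chi\in\{0,1\}$ record whether $a$ attacks itself. Then \eqref{eq:cut} gives
\[
\frac{1+w(a)}{1+t}=1+\chi\,\frac{t^2}{1+t}+\frac t{(1+t)^2}\cdot(1+t)g_a(t).
\]
Both fractions on the right are non-negative and non-decreasing on $[0,1]$. So is $(1+t)g_a(t)$, by \eqref{eq:sp}. This proves the first claim, and applying it to $b$ and $c$ gives the second.

For sharpness, let an unattacked argument $a$ attack $b$ and $N\ge2$ further arguments of weight $1$, and let those $N$ arguments attack $c$. Put $w(b)=4/(N+2)$ and $w(c)=1$. When $a$ has weight $0$, the ratio $x_b/x_c=4(N+1)/(N+2)$ tends to $4$ as $N$ grows. When $a$ has weight $1$, we have $b\simeq c$. The distance between these weightings is $\ln2$.
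\end{proof}

\subsection{Preference Orderings}

The constraints found so far concern numerical degrees. If only the ordering is observed, any polynomial behaviour can occur.

\begin{theorem}\label{th:orderings}
For any real polynomials $p_1,\dots,p_m$ in $t$, there is an acyclic framework with $d$ inputs and internal arguments $b_1,\dots,b_m$ such that
\[
b_i\trianglerighteq b_l\iff p_i(t)\ge p_l(t)\qquad\text{for all }t\in[0,1]^d\text{ and all }i,l.
\]
Conversely, the ordering of any arguments in an acyclic framework with $d$ inputs has this form.
\end{theorem}

\begin{proof}
For large $D$, each $q_i=p_i\prod_j(1+\zeta_j)^D$ is a polynomial in $\zeta$, and on the cube the $q_i$ are ordered as the $p_i$ are. For a large constant $C$, Theorem~\ref{th:main}(a) gives $C-q_i\in\Rac_d$ for all $i$. We can therefore give $b_i$ the degree $1/(1+C-q_i)$. Conversely, degrees in an acyclic framework are rational functions whose denominators are positive on the cube, and we may clear these denominators.
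\end{proof}

\subsection{Complexity}

The class $\exists\RR$ consists of the problems which reduce in polynomial time to the solvability, over the reals, of a system of polynomial equations and inequalities. It contains NP. Deciding whether integer polynomials of degree at most $2$ have a common zero in the unit ball is $\exists\RR$-complete \cite{schaefer}. By adding a variable $y_0$ and the equation $y_0^2+\sum_jy_j^2=1$, we see that it is $\exists\RR$-hard to decide whether such polynomials have a common real zero, even when all their common real zeros lie in $[-1,1]^d$.

\begin{definition}[Minimal change problem]
Given a WAF with rational weights $w$, a total preorder on all its arguments, and a rational budget, decide whether the preorder is induced by some weighting $w'\colon\A\to[0,1]$ for which the norm of $w'-w$ is at most the budget.
\end{definition}

\begin{theorem}\label{th:etr}
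For both the $L^1$ and the $L^\infty$ norm, the minimal change problem is $\exists\RR$-complete, even for acyclic graphs of bounded depth.
\end{theorem}

\begin{proof}
Membership follows from \eqref{eq:hc} by quantifying over the degrees. For hardness, let $p_1,\dots,p_m$ be quadratics in $y_1,\dots,y_d$ as above. We encode their zeros as ties, fix the order of all other arguments, and then use the budget to freeze the internal weights.

\emph{Encoding quadratics.} Let $\mu$ range over the $M$ monomials of degree $1$ or $2$ in the $\zeta_j/2$. The proof of Lemma~\ref{L:signals} provides acyclic frameworks of constant size, with fixed positive rational weights, for the responses $1\pm\mu$. If $q=q_0+\sum_\mu q_\mu\mu$ has rational coefficients in $[-1,1]$, then
\[
4(M+1)+2q=(4+2q_0)+\sum_\mu\big[(2+q_\mu)(1+\mu)+(2-q_\mu)(1-\mu)\big].
\]
Every multiplier here lies in $[1,6]$, and we implement it with six copies, as in Lemma~\ref{L:cone}. Given such quadratics $q^1,\dots,q^m$, to be chosen below, add arguments $b_i$ and $c_i$ of weight $1$ whose attackers have total degree $4(M+1)+2q^i$ and $4(M+1)$ respectively. Then $b_i\simeq c_i$ if and only if $q^i(\zeta)=0$.

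The graph depends only on $d$ and $m$, has bounded depth, and has a polynomial number $N$ of internal arguments. Their weights are at least an absolute rational constant $\omega_0>0$. Their degrees are therefore at least $\beta=\omega_0/(1+N+d)$. Put
\[
\gamma=\frac\beta{100N},\qquad\delta=\frac\gamma{3d},\qquad\tau=\frac\delta{16d}.
\]
These numbers do not depend on the $q^i$. Now substitute $\zeta_j=\tau(3j+y_j)$, and let $q^i$ be a non-zero rational multiple of $p_i$ with coefficients in $[-1,1]$. Since $1-t_j\le4\zeta_j$, every $y\in[-1,1]^d$ corresponds to weights $1>t_1>\dots>t_d\ge1-\delta$.

\emph{Fixing the order.} Replace each internal argument $h$ by two \emph{twins} of weights $\theta_hw(h)$ and $(1-\theta_h)w(h)$. Replace each attack by attacks between all the arguments which stand for its endpoints. By \eqref{eq:hc}, the degree of $h$ is split in the same proportions. We choose $\theta_h\in[\frac14,\frac13]$, with $\theta_{b_i}=\theta_{c_i}$, so that at $t=\one$ the degrees of all twins other than those of the $b_i$ are pairwise at least $\gamma$ apart.

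This can be done greedily, using $4N+1$ equally spaced candidates for each $\theta_h$. Consecutive candidates move the degree of a twin by at least $\beta/(48N)>2\gamma$. Each of the fewer than $2N$ earlier degrees thus excludes at most two candidates. The two twins of $h$ themselves differ by at least $\beta/3$. The degrees at $t=\one$ can be computed exactly in polynomial time, because the depth is bounded.

For $t\in[1-\delta,1]^d$, Theorem~\ref{th:lower} shows that the degree of each twin is within $d\delta=\gamma/3$ of its value at $\one$. The separated twins therefore keep their order. They also lie below the inputs, since their degrees are at most $\frac34$. The target preorder lists $a_1\triangleright\dots\triangleright a_d$ first, followed by the separated twins in this order, with each twin of $b_i$ tied to the corresponding twin of $c_i$.

If the $p_i$ have a common zero, then some $t\in[1-\delta,1]^d$ attains this preorder. Conversely, if any $t\in[0,1]^d$ attains it, then the $p_i$ have a common real zero.

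\emph{Freezing the weights.} A \emph{shadow} of an argument has the same attackers, attacks nothing, and is tied with that argument in the target preorder. This tie holds exactly when the two have equal weights. Give each twin, of weight $\omega$ say, two shadows with initial weights $\omega-\delta$ and $\omega+\delta$. These weights lie in $[0,1]$. Give each input the initial weight $1$ and one shadow with initial weight $1-\delta$.

Moving a twin and its shadows to a common weight $\omega'$ costs $\delta+|\omega'-\omega|$ in $L^\infty$. In $L^1$ it costs at least $2\delta+|\omega'-\omega|$, with equality when $\omega'=\omega$. Moving an input and its shadow to a common weight $t_j$ costs at least $\delta$ in $L^1$. When $t_j\in[1-\delta,1]$, it costs at most $\delta$ in both norms.

Take the budget $\delta$ for $L^\infty$, and $(4N+d)\delta$ for $L^1$. Either budget forces every twin to keep its weight, and allows every $t\in[1-\delta,1]^d$. The instance is therefore solvable if and only if the $p_i$ have a common zero.
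\end{proof}

\section{Conclusions and Future Work}\label{sec:conclusion}

We have described the functions which the weighted h-categorizer computes from $d$ inputs, up to a factor of order $\log d$ in the radius at which their Taylor series are measured, and have shown that this factor is unavoidable for the norm used. For one varying weight, the inverse problem with hidden arguments has an analytic solution, which gives an exact test of the semantics against observed degrees. The minimal change raised in \cite{source} has a sharp general lower bound, but deciding whether it fits within a budget is $\exists\RR$-complete.

Several questions remain. For $d\ge2$, Theorem~\ref{th:main} does not decide which functions between its two bounds are responses, and a test like Theorem~\ref{th:pick} for several varying weights would be of particular interest. For $d=1$, Corollary~\ref{C:one} leaves open the exact realisability of algebraic functions which have singularities, or zeros of the real part, on the unit circle. Our hardness proof uses ties and exact budgets, so it does not settle the minimal change problem for strict orderings, or its approximability. Finally, our methods rely on attacks being aggregated by a sum. It would be useful to know which other argumentation kernels of \cite{source} obey a sparsity law like Theorem~\ref{th:sparse}.

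\end{document}
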